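# Without slack variables for cuts, derivability by lifted flow cover inequalities is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow cover cut is generated from one row of a mixed 0-1 integer program and the bounds on its variables. We study what finitely many such cuts can prove when the bounds are fixed and a row may be any nonnegative combination of constraints and earlier cuts. We construct one bounded program with four binary variables for which it is undecidable whether lifted flow cover inequalities close the gap for a given objective. This remains true if all inequalities valid for single-node relaxations are admitted. With five binary variables, it also remains true if the original constraints, but not the cuts, have slack variables. Without lifting, the same procedure stops at a computable polytope after at most one round per binary variable. We also show that, with variable upper bounds, one round of all single-node cuts need not give a polyhedron.

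## 1. Introduction

Many cuts for mixed integer programs with binary variables (BMIPs) come from a single row. The row and the bounds on its variables are read as a single-node flow model, and an inequality valid for that model is added to the LP relaxation. The basic examples are the flow cover inequalities of Padberg, Van Roy and Wolsey [15] and Van Roy and Wolsey [19]. Gu, Nemhauser and Savelsbergh [9] strengthened them by sequence independent lifting and proposed them as cuts for general BMIPs. Marchand and Wolsey [11] applied related cuts to aggregated rows.

For other general-purpose cuts, we know what repeated application achieves. Finitely many rounding cuts give the convex hull of a bounded pure integer program, see Chvátal [5]. For BMIPs, the same holds for the mixed integer rounding procedure of Nemhauser and Wolsey [14] and the lift-and-project procedure of Balas, Ceria and Cornuéjols [1]. Moreover, one round of split cuts gives a polyhedron, see Cook, Kannan and Schrijver [6].

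We ask the corresponding question for lifted flow cover inequalities: which programs can they solve? The bounds stay fixed, and each cut may be generated from any nonnegative combination of constraints and earlier cuts. Our main result is that no algorithm answers this question, even for one fixed feasible set with four binary variables. More precisely, the objectives for which finitely many cuts close the gap can form, within a linear family, the cone generated by any recursively enumerable set of nonnegative integer vectors. When the gap can be closed, the number of cuts needed has no computable bound.

Better lifting does not remove the phenomenon, since the result also holds when every inequality valid for a single-node relaxation is admitted. Neither do slack variables for the original constraints, if we allow a fifth binary variable. It does disappear if we omit lifting, or if every cut is given a slack variable. In both cases, as many rounds as there are binary variables suffice to obtain everything that can be derived.

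The closest earlier work concerns knapsack and aggregation closures. Fukasawa and Goycoolea [8] study mixed integer knapsack cuts computationally, and Bodur et al. [3] study the strength and rank of aggregation cuts. Pashkovich, Poirrier and Pulyassary [16] prove that the aggregation closure is polyhedral for packing and covering integer programs. We show that the analogous closure for BMIPs with variable upper bounds is not always polyhedral. Bonami and Cornuéjols [4] and Dash, Günlük and Lodi [7] show that mixed integer rounding becomes weaker when rows are aggregated without their slack variables.

Our construction borrows two devices from other areas. Diophantine equations are encoded by matrix products, as in Bell et al. [2]. Points are placed on a parabola so that convex combinations cannot imitate them, as in Monniaux [13].

Section 2 defines the procedure. Section 3 treats flow cover inequalities without lifting, and Section 4 treats one round of all single-node cuts. Section 5 describes the cuts that are tight at two given feasible points. Section 6 uses this description to prove the main theorem. Section 7 deals with slack variables.

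## 2. Flow cover inequalities and derivations

Consider a BMIP with rational data, binary variables $y_1,\dots,y_n$ and continuous variables $x$. Each $x_j$ has either finite simple bounds or a variable upper bound $0\le x_j\le u_jy_k$. Let $B$ be the polytope defined by these bounds and $0\le y\le 1$, and let $S$ be the set of its points with $y$ binary. The remaining constraints define the LP relaxation $P\subseteq B$, and the feasible set is $X=P\cap S$.

**Definition 1.** *A row of a polytope $Q\subseteq B$ is a linear inequality valid for $Q$. A single-node cut for $Q$ is a linear inequality that holds at all points of $S$ satisfying some fixed row of $Q$.*

**Definition 2.** *A derivation is a finite sequence of polytopes starting with $P$, each obtained from its predecessor by adding a single-node cut. It derives every inequality valid for its last polytope.*

The set $B$ does not change during a derivation. A *round* is a set of cuts generated from rows of the same polytope.

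We call the functions $y_k$ and $1-y_k$ *literals*. A *switch* is a literal or the constant 1. To obtain flow cover inequalities, we write a row as

$$\sum_{j\in N^+}f_j-\sum_{j\in N^-}f_j\le d, \tag{1}$$

where each flow $f_j$ is an affine function satisfying $0\le f_j\le m_j\ell_j$ on $B$ for some switch $\ell_j$.

Choose $C^+\subseteq N^+$ and $C^-\subseteq N^-$ with $\lambda=\sum_{C^+}m_j-\sum_{C^-}m_j-d>0$. Let $C^{++}$ and $L^-$ consist of the arcs with $m_j>\lambda$ in $C^+$ and $N^-\setminus C^-$ respectively, and let $L^{--}=N^-\setminus(C^-\cup L^-)$. The *simple generalized flow cover inequality* (SGFCI) is

$$0\le d+\sum_{C^-}m_j-\sum_{C^+}f_j-\sum_{C^{++}}(m_j-\lambda)(1-\ell_j)+\sum_{L^-}\lambda\ell_j+\sum_{L^{--}}f_j. \tag{2}$$

Theorems 8 and 12 of [9] give two lifted families, the *lifted flow cover inequalities* (LFCIs) and the *lifted simple generalized flow cover inequalities* (LSGFCIs). We need only one special case. Suppose that $N^+=C^+=\{1\}$, $C^-=\{2\}$, $m_1=m_2>\lambda$, and the remaining arcs form a nonempty set $L^{--}$ of arcs of capacity $\lambda$. Then both theorems add the term $-\lambda(1-\ell_2)$ to the right-hand side of (2).

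**Lemma 1.** *Let $R$ be an affine function that is nonnegative on $B$, let $\ell,\ell'$ be switches, and let $0<\lambda<m$. If $R+m(\ell'-\ell)\ge\lambda$ is a row, then*

$$R+\lambda(\ell'-\ell)\ge\lambda \tag{3}$$

*is both an LFCI and an LSGFCI of this row. If $\ell'=1$, it is also an SGFCI.*

*Proof.* Take an inflow $m\ell$ and an outflow $m\ell'$, both of capacity $m$. Split $R$ into enough equal outflows to give each capacity $\lambda$ and switch 1. With $d=-\lambda$, this is the special case above. Inequality (2) reads $0\le R-\lambda\ell$, and lifting turns it into (3). □

Inequality (3) is also a mixed integer rounding inequality. See Louveaux and Wolsey [10] for the general connection.

## 3. Flow cover inequalities without lifting

We show that repeated use of SGFCIs amounts to coefficient tightening, a familiar preprocessing step, see Savelsbergh [17].

**Lemma 2.** *Let $Q\subseteq B$ be a polytope and $\ell$ a literal. If an affine function $\sigma$ is nonnegative on $Q\cap\{\ell=0\}$ and on $B\cap\{\ell=1\}$, then $\sigma\ge0$ is an SGFCI of the form (3) for a row of $Q$.*

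*Proof.* Both polytopes have finitely many vertices. So for large $\lambda$ the function $R=\sigma+\lambda(1-\ell)$ is nonnegative on $B$, and for large $m>\lambda$ the function $\sigma+(m-\lambda)\ell$ is nonnegative on $Q$. The latter says that $R+m\ell\ge\lambda$ is a row. Lemma 1, with switches $1-\ell$ and 1, gives $R+\lambda\ell\ge\lambda$, which is $\sigma\ge0$. □

Define

$$T(Q)=Q\cap\bigcap_{\ell}\operatorname{conv}\big((Q\cap\{\ell=0\})\cup(B\cap\{\ell=1\})\big),$$

where $\ell$ ranges over the literals.

**Theorem 1.** *An inequality can be derived with SGFCIs if and only if it is valid for the rational polytope $T^n(P)$. This polytope is computable and is reached in $n$ finite rounds of SGFCIs.*

*Proof.* Let $P_k=T^k(P)$. Each $P_k$ is a computable rational polytope. By Lemma 2, one finite round leads from $P_k$ to $P_{k+1}$.

First, we show that $T(P_n)=P_n$. Let $F$ be a face of $B$ obtained by fixing all but $e$ of the binary variables. We claim that $P_{k+1}\cap F=P_k\cap F$ for $k\ge e$. Since $F$ is a face, $P_{k+1}\cap F$ is the intersection of $P_k\cap F$ with the sets

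$$\operatorname{conv}\big((P_k\cap F\cap\{\ell=0\})\cup(F\cap\{\ell=1\})\big)$$

for the literals of the free variables. This proves the claim for $e=0$. For $k\ge e\ge1$, induction on $e$ shows that these sets do not change when $P_k$ is replaced by $P_{k-1}$. Hence they contain $P_k\cap F$, and the claim follows.

Second, we show that an SGFCI of a row of $P_n$ is valid for $P_n$. List the functions $1-\ell_j$, $j\in C^{++}$, and $\ell_j$, $j\in L^-$, as $b_1,\dots,b_r$. The right-hand side of (2) is $\sigma=R+\lambda(b_1+\dots+b_r-1)$, where

$$R=\sum_{C^{++}}(m_j\ell_j-f_j)+\sum_{C^+\setminus C^{++}}(m_j-f_j)+\sum_{L^{--}}f_j$$

is nonnegative on $B$. Thus $\sigma\ge0$ on $B\cap\{b_i=1\}$ for every $i$. We may therefore assume that no $b_i$ is identically 1, and we discard those that are identically 0.

By (1), $\sigma\ge0$ on $P_n\cap\{b_1=\dots=b_r=0\}$. Since $T(P_n)=P_n$, the set $P_n\cap\{b_1=\dots=b_{i-1}=0\}$ lies in the convex hull of $P_n\cap\{b_1=\dots=b_i=0\}$ and $B\cap\{b_i=1\}$. Taking $i=r,\dots,1$ in turn gives $\sigma\ge0$ on $P_n$. Hence every polytope in a derivation with SGFCIs contains $P_n$. □

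*Example 1.* Let $0\le x\le1$, with constraints $x\le y$ and $x\le1-y$. Then $x=0$ on $X$, but $T(P)=P$. So the polytope in Theorem 1 can be larger than $\operatorname{conv}(X)$.

## 4. One round of single-node cuts

Section 4 of [9] allows a pair $(x_j,y_j)$ to be lifted with a fractional coefficient on $x_j$. This coefficient can depend nonlinearly on the multipliers used to aggregate the row.

**Theorem 2.** *Consider the BMIP with binary variables $y_1,y_2,y_3$, bounds $0\le x\le3y_3$ and $0\le v_0,v_1\le4$, and constraints*

$$x+1\le3(y_1+y_2)+v_0,\qquad x+1\le2(y_1+y_2)+v_1 .$$

*The set $Q$ of points satisfying all single-node cuts for $P$ is not a polyhedron.*

*Proof.* For $0\le t\le1$, let $v_t=(1-t)v_0+tv_1$, and let $S_t$ consist of the points of $S$ with $x+1\le(3-t)(y_1+y_2)+v_t$. By Farkas' lemma, every row of $P$ is implied on $B$ by one of these inequalities. Hence $Q=\bigcap_t\operatorname{conv}(S_t)$.

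Lifting $(x,y_3)$ into the flow cover inequality $v_t+y_1+y_2\ge1$ gives

$$v_t+\frac{3y_3-x}{1+t}\ge1+y_3-y_1-y_2. \tag{4}$$

To verify (4) on $S_t$, we need only consider the cases with a positive right-hand side.

- If $y=0$, then $v_t\ge1$.
- If $y_3=1$ and $y_1+y_2=1$, then $v_t+(3-x)\ge1+t$, so the left-hand side is at least 1.
- If $y_3=1$ and $y_1=y_2=0$, then the left-hand side is at least $1+x+(3-x)/2\ge2$.

Now fix $y=(\frac12,\frac12,\frac12)$ and $x=\frac54$, and let $v=(v_0,v_1)\in[0,1]^2$. Then (4) becomes

$$v_t\ge\psi(t),\qquad\text{where }\psi(t)=\frac12-\frac1{4(1+t)}\ge\frac14. \tag{5}$$

Conversely, if (5) holds, our point is the following convex combination of points of $S_t$.

| weight | $y$ | $x$ | $(v_0,v_1)$ |
|---|---|---|---|
| $\psi(t)$ | $(0,0,0)$ | $0$ | $v/\psi(t)$ |
| $\frac12-\psi(t)$ | $(1,0,0)$ | $0$ | $0$ |
| $\frac12-\psi(t)$ | $(0,1,1)$ | $2-t$ | $0$ |
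| $\psi(t)$ | $(1,1,1)$ | $3$ | $0$ |

So this section of $Q$ consists of the $v\in[0,1]^2$ that satisfy (5) for all $t$. Since $\psi$ is strictly concave, the points

$$\big(\psi(t)-t\psi'(t),\ \psi(t)+(1-t)\psi'(t)\big),\qquad 0\le t\le1,$$

are distinct and belong to the section. They lie on the distinct supporting lines $v_t=\psi(t)$. A polygon has no such infinite family of points and lines. □

## 5. Cuts that are tight at two interior points

In this section $n=4$ and every continuous variable has bounds $-2\le x_j\le1$. Let

$$h(w)=\max\{wx:-2\le x_j\le1\text{ for all }j\}=\sum_j\max(w_j,-2w_j).$$

Define $\pi_i=y_i-y_{i+1}$ for $i=1,2,3$, and let $U$ be the set of values that $\pi=(\pi_1,\pi_2,\pi_3)$ takes for binary $y$. Complementing $y$ shows that $U=-U$. The set $U$ contains the unit vectors $e_i$. It also contains all differences $e_i-e_j$: for $i<j$, set $y_k=0$ exactly when $i<k\le j$.

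The two points $(x,y)=(0,\mathbf 0)$ and $(0,\mathbf 1)$ are called *anchors*. Their continuous parts are interior to the bounds. An inequality is *anchored* if it is tight at both anchors. It then has the form $wx\le c\pi$ for a unique $c\in\mathbb R^3$.

**Lemma 3.** *Suppose that $X$ contains the anchors and at least one point for each $y\in\{0,1\}^4$. Let $wx\le c'\pi$, with $w\ne0$, be a single-node cut from a row valid for $X$. Then this row is a positive multiple of an anchored inequality $wx\le c\pi$, and*

$$c'u\ge\min\{cu,\ h(w)\}\qquad\text{for all }u\in U. \tag{6}$$

*Proof.* Write the row as $\tilde wx\le b(y)$. For $y=\mathbf 0$ and for $y=\mathbf 1$, the point $x=0$ maximizes $wx$ subject to the row and the bounds. No bound on $x$ is tight there. Hence $\tilde w$ is a positive multiple of $w$, and $b(\mathbf 0)=b(\mathbf 1)=0$. This proves the first assertion.

Now fix any binary $y$ and let $u=\pi(y)$. Some $x$ satisfies both the row and the bounds. The maximum of $wx$ over such $x$ is therefore $\min\{cu,h(w)\}$, which gives (6). □

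## 6. Derivations with lifted flow cover inequalities

We write $\operatorname{cone}(E)$ for the set of finite nonnegative combinations of elements of $E$, including 0.

**Theorem 3.** *Let $E\subseteq\mathbb Z_+^q$ be recursively enumerable. There are a BMIP with integer data, four binary variables and continuous variables in $[-2,1]$, and linear functions $\varphi_1,\dots,\varphi_q$, with the following property. For every $a\in\mathbb R^q_+$, the maximum of $\sum_ka_k\varphi_k$ over $X$ is 0, and the following are equivalent.*

*(i) $a\in\operatorname{cone}(E)$.*

*(ii) The inequality $\sum_ka_k\varphi_k\le0$ can be derived with cuts of the form (3).*

*(iii) The inequality $\sum_ka_k\varphi_k\le0$ can be derived with arbitrary single-node cuts.*

By Lemma 1, these conditions are then also equivalent to derivability with LFCIs, and to derivability with LSGFCIs.

### 6.1. The program

We may replace $E$ by $\{2t:t\in E,\ t\ne0\}$. Then $|t|\ge2$ for all $t\in E$, where $|t|$ is the sum of the coordinates.

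By the theorem of Davis, Putnam, Robinson and Matiyasevich [12], there is an integer polynomial $p_0$ such that $t\in\mathbb Z_+^q$ belongs to $E$ if and only if $p_0(t,t')=0$ for some nonnegative integer vector $t'$. Let $z=(z_1,\dots,z_q,t,t',\kappa,\eta)$ range over $\mathbb Z_+^L$, where $\kappa$ and $\eta$ are scalars, and put

$$p(z)=p_0(t,t')^2+\sum_{k=1}^q(z_k-\kappa t_k)^2+\Big(1+|z|-2\sum_{k=1}^qz_k\Big)^2 .$$

If $p(z)=0$, then $(z_1,\dots,z_q)$ is a nonnegative multiple of an element of $E$. Conversely, every $t\in E$ has a positive multiple that arises in this way. To see this, choose $t'$ with $p_0(t,t')=0$, take $\kappa$ large, and set $\eta=\kappa(|t|-1)-1-|t|-|t'|$.

Let $D$ be the degree of $p$, and let $\nu(z)$ be the vector of all monomials in $z$ of degree at most $D$. Define integer matrices $A_0$, $A_1$ and $G$ by the polynomial identities

$$A_0\nu(z)=2\nu(z_1+1,z_2,\dots,z_L),\qquad A_1\nu(z)=2\nu(z_2,\dots,z_L,z_1),$$

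$$G\nu(z)=\big((1+|z|)^D,\ z_1(1+|z|)^{D-1},\dots,z_q(1+|z|)^{D-1},\ p(z)\big).$$

The matrices $A_0$ and $A_1$ are nonnegative, and each of their columns has sum at least 2. Both map the cone

$$W=\operatorname{cone}\{\nu(z):z\in\mathbb Z^L_+\}$$

into itself. Every entry in the first row of $G$ is at least 1. For distinct $i,j\in\{1,2,3\}$, let $A_{ij}=A_0$ if $i\equiv j+1\pmod 3$, and let $A_{ij}=A_1$ otherwise.

The continuous variables form four blocks. Blocks $x^1,x^2,x^3$ are indexed by the monomials, and $x^0=(x^0_0,\dots,x^0_{q+1})$. We use the abbreviations

$$\xi^i=x^i-\pi_i\mathbf 1\quad(i=1,2,3),\qquad\varphi_k=2x^0_0+x^0_k\quad(k=1,\dots,q).$$

The constraints are

$$\nu(0)\,\xi^i\le0\qquad(i=1,2,3), \tag{7a}$$

$$A_{ij}^{T}\xi^i-\xi^j\le\pi_i\mathbf 1\qquad(i\ne j), \tag{7b}$$

$$G^Tx^0-\xi^1\le0, \tag{7c}$$

$$\varphi_k\le y_1,\quad\varphi_k\le1-y_1\qquad(k=1,\dots,q). \tag{7d}$$

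Constraints (7a)–(7c) are anchored. The bounds and constraints (7d) are not.

The idea is to store $\nu(z)$ in the coefficients of a derived inequality. Adding constraints (7b) moves these coefficients to another block and updates $z$, but leaves an unwanted multiple of $\pi_i$. One lifted flow cover cut removes that term. We will show that no single-node cut can remove it completely unless the update was carried out correctly.

The set $X$ contains the following points.

- For each binary $y$ with $\pi\in\{0,e_1,e_2,e_3\}$, the point with $x^0=0$ and all $\xi^i=0$.
- For each binary $y$, the point with $x^0=(-1,0,\dots,0)$ and all $\xi^i=-\mathbf 1$.

For the second kind, (7b) follows from the column sums of $A_{ij}$, and (7c) follows from the first row of $G$. The other constraints and the bounds are immediate.

Thus Lemma 3 applies. Moreover, (7d) gives $\varphi_k\le0$ on $X$, with equality at the anchors. So the maximum in Theorem 3 is 0.

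### 6.2. Constructing a derivation

We prove that (i) implies (ii). Suppose that $\nu(z)\xi^j\le0$ has been derived. Add to it the constraints (7b) for the pair $(i,j)$, with multipliers $\nu(z)$. With $w=A_{ij}\nu(z)$, the result is the row

$$w\xi^i\le|\nu(z)|\,\pi_i .$$

Let $R=w(\mathbf 1-x^i)$, $\lambda=|w|$ and $m=|w|+|\nu(z)|$. Then $R\ge0$ on $B$, $0<\lambda<m$, and the row reads $R+m(y_i-y_{i+1})\ge\lambda$. Lemma 1 gives $R+\lambda\pi_i\ge\lambda$, which is $w\xi^i\le0$.

For each $i$, one choice of $j$ applies $A_0$ and the other applies $A_1$. Every $z\in\mathbb Z_+^L$ is reached from 0 by increments of the first coordinate and cyclic shifts. Starting from (7a), we can therefore derive $\nu(z)\xi^i\le0$ for every $z$ and $i$.

Adding (7c) with multipliers $\nu(z)$ gives $(G\nu(z))x^0\le0$. If $p(z)=0$, then $1+|z|=2\sum_{k\le q}z_k$, so this inequality is a positive multiple of $\sum_{k\le q}z_k\varphi_k\le0$. Hence (ii) holds for all $a\in E$, and thus for all $a\in\operatorname{cone}(E)$.

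### 6.3. Arbitrary derivations

Since (ii) implies (iii), it remains to prove that (iii) implies (i).

Consider an anchored inequality $wx\le c\pi$ with $w=(w^0,w^1,w^2,w^3)$. For $i=1,2,3$, let $\bar w_i$ be the sum of the entries of $w^i$, and let $s_i=c_i-\bar w_i$. We call $s$ the *excess* of the inequality, which can now be written as

$$w^0x^0+\sum_{i=1}^3w^i\xi^i\le s\pi .$$

**Lemma 4.** *Every anchored inequality valid for $X$ satisfies $0\le s_i\le w^0_0+\bar w_1+\bar w_2+\bar w_3$ for $i=1,2,3$.*

*Proof.* Substitute the feasible point of the first kind with $\pi=e_i$, and the feasible point of the second kind with $\pi=-e_i$. □

Write $[v]_j$ for the vector that equals $v$ in block $j$ and is zero elsewhere. For $i=1,2,3$, let $W_i$ be the convex cone of all vectors

$$\sum_{l=1}^3[b^l]_l+\sum_{j\in\{1,2,3\}\setminus\{i\}}\big([A_{ij}v^j]_i-[v^j]_j\big)+[Gv^0]_0-[v^0]_1, \tag{8}$$

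where $b^l\in W$ and $v^0,v^j\ge0$. We say that an anchored inequality is *of type $i$* if $s_j=0$ for both indices $j\ne i$.

**Lemma 5.** *If an anchored inequality of type $i$ can be derived with single-node cuts, then its coefficient vector $w$ belongs to $W_i$.*

*Proof.* We use induction on the number of cuts, for all $i$ simultaneously.

By Farkas' lemma, the inequality is a nonnegative combination of bounds, constraints, cuts and the inequality $0\le1$. Every term with a positive multiplier must be anchored. Its excess is nonnegative by Lemma 4, so it must also be of type $i$. It therefore suffices to consider a single constraint or cut of type $i$.

The constraints of type $i$ are (7a), (7c), and those in (7b) with right-hand side $\pi_i$. Their coefficient vectors have the form (8).

Now consider a cut $wx\le c'\pi$ of type $i$. We may assume that $w\ne0$. By Lemma 3, it comes from an anchored row $wx\le c\pi$ for which (6) holds. This row was derived with fewer cuts. Let $s$ be the excess of the row.

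*Case 1. The row is of type $i$.* Then $w\in W_i$ by induction.

*Case 2. $s_j>0$ for some $j\ne i$.* Then $c'_j=\bar w_j<c_j$, so (6) with $u=e_j$ gives $\bar w_j\ge h(w)$. By the formula for $h$, this is possible only if

$$w=[w^j]_j,\qquad w^j\ge0,\qquad c'_j=\bar w_j=h(w).$$

Let $l\in\{1,2,3\}\setminus\{j\}$. Then $c_l=s_l$, and $0\le s_l\le h(w)$ by Lemma 4. So (6) with $u=e_l$ gives $c'_l\ge s_l$. It follows that $c'_j-c'_l<c_j-c_l$. Applying (6) with $u=e_j-e_l$, we get

$$c'_j-c'_l\ge h(w)=c'_j .$$

Hence $c'_l\le0$, and $s_l=0$. This holds for both choices of $l$, so the row is of type $j$. By induction, $w\in W_j$.

Write $w$ in the form (8) for $W_j$. Block 0 vanishes and the first row of $G$ is positive, so $v^0=0$. The two other blocks $l\ne j$ also vanish, so $v^l=b^l$. Therefore

$$w^j=b^j+\sum_{l\ne j}A_{jl}b^l\in W,$$

and $w=[w^j]_j\in W_i$. □

*Proof of Theorem 3.* Suppose that (iii) holds. The inequality $\sum_ka_k\varphi_k\le0$ is anchored and has excess 0. By Lemma 5, its coefficient vector has the form (8) with $i=1$.

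Blocks 2 and 3 vanish, so $v^2=b^2$ and $v^3=b^3$. Block 1 vanishes, so

$$v^0=b^1+A_{12}b^2+A_{13}b^3\in W .$$

Write $v^0=\sum_z\theta_z\nu(z)$ as a finite sum with $\theta_z>0$. Block 0 gives $Gv^0=(2|a|,a_1,\dots,a_q,0)$.

The last coordinate of this equation is $\sum_z\theta_zp(z)=0$. Since $p\ge0$, every $z$ in the sum is a zero of $p$. Consequently

$$a=\sum_z\theta_z(1+|z|)^{D-1}(z_1,\dots,z_q)\in\operatorname{cone}(E).\qquad\square$$

**Corollary 1.** *There is a fixed bounded BMIP with four binary variables, together with linear functions $\varphi_1,\varphi_2,\varphi_3$, for which the following problem is undecidable: given $t\in\mathbb Z_+$, can the valid and tight inequality*

$$\varphi_1+t\varphi_2+t^2\varphi_3\le0$$

*be derived? No computable function of $t$ bounds the number of cuts needed when it can. Both statements hold for derivations with LFCIs, with LSGFCIs, and with arbitrary single-node cuts.*

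*Proof.* Let $H\subseteq\mathbb Z_+$ be recursively enumerable but undecidable. Apply Theorem 3 to $E=\{(1,k,k^2):k\in H\}$. If $(1,t,t^2)=\sum_k\theta_k(1,k,k^2)$ with $\theta\ge0$, then $\sum_k\theta_k=1$ and $\sum_k\theta_k(k-t)^2=0$. So the inequality can be derived if and only if $t\in H$.

The existence of a derivation with a given number of single-node cuts is a first-order statement about real numbers. Such statements are decidable by Tarski's theorem [18]. A computable bound on the number of cuts would therefore make $H$ decidable. □

## 7. Slack variables

If a constraint has a slack variable, it can enter a row with a negative multiplier, and its slack becomes an arc of the single-node model. This makes the cuts stronger, and it closes the gap in Example 1. However, slack variables for the original constraints do not restore decidability.

**Theorem 4.** *Theorem 3 and Corollary 1 also hold for BMIPs that have five binary variables and consist only of equations and finite simple bounds (no longer restricted to $[-2,1]$). Here the equations may enter a row with either sign, and cuts are added as inequalities.*

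*Proof.* Let $\tau\ge0$ denote the system (7a)–(7c), where $\tau$ is a vector of affine functions. Choose an integer $K$ such that every entry of $\tau$ and every $\varphi_k$ has absolute value at most $K/2$ on $B$. Introduce a binary variable $y_5$ and continuous variables $r$ with bounds $0\le r\le3K$. Replace (7) by

$$r^0=\tau+Ky_5\mathbf 1,\qquad r^1=\tau+K(1-y_5)\mathbf 1,\qquad r_{k\ell\ell'}=-\varphi_k+K\ell+K\ell', \tag{9}$$

for all $k$, $\ell\in\{y_1,1-y_1\}$ and $\ell'\in\{y_5,1-y_5\}$. The new feasible set projects onto $X\times\{0,1\}$.

Each entry of $r^0-Ky_5\mathbf 1$ is nonnegative by the bounds when $y_5=0$. It is nonnegative on the LP relaxation when $y_5=1$. By Lemma 2, we can derive $\tau\ge0$ with cuts of the form (3). Section 6.2 then shows that (i) implies (ii).

For the converse, extend each anchor with $y_5=0$ and with $y_5=1$, and determine $r$ from (9). We now call an inequality anchored if it is tight at these four points. Its *reduced form* is obtained by eliminating $r$ with (9). The reduced form of an anchored inequality is again $wx\le c\pi$, and Lemma 4 applies to it if it is valid.

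No bound is anchored. So, up to the equations, every derived anchored inequality is a nonnegative combination of anchored cuts. By Lemma 6 in the Appendix, each such cut satisfies one of two conditions in reduced form.

In the first case, it is a nonnegative combination of its row and the inequalities $\tau\ge0$. If the cut is of type $i$, then so is each term with a positive multiplier, and the induction in Lemma 5 continues. In the second case, it satisfies the conclusion of Lemma 3, and Cases 1 and 2 of Lemma 5 apply unchanged.

Thus Lemma 5 holds for reduced forms, and the proofs of Theorem 3 and Corollary 1 conclude as before. □

The situation changes once the cuts also have slack variables. The following is a restatement of the lift-and-project theorem.

**Proposition 1.** *Suppose that all constraints other than bounds are equations, and that every cut is turned into an equation with a new bounded nonnegative slack variable. Then $n$ finite rounds of SGFCIs give $\operatorname{conv}(X)$.*

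*Proof.* Let $Q$ be the current relaxation, which we may assume to be nonempty. Suppose that $\sigma\ge0$ on $Q\cap\{y_j=0\}$ and on $Q\cap\{y_j=1\}$. For large $\lambda$, we have $\sigma+\lambda(1-y_j)\ge0$ on $Q$. By Farkas' lemma, this holds on all of $B$ after a combination of the equations is added to $\sigma$. Then $\sigma\ge0$ is an SGFCI by Lemma 2.

So one finite round replaces $Q$ by the convex hull of its two faces. Doing this for $j=1,\dots,n$ gives $\operatorname{conv}(X)$, see [1]. □

Our undecidability results concern finite derivations. We do not know whether the best bound that lifted flow cover cuts can approach in the limit is computable. We also do not know whether derivability is decidable with two or three binary variables.

## Appendix

We consider the program (9) and write $y=(y_1,\dots,y_4)$. We use two simple facts.

- The four anchors form a parallelogram. So an affine function that vanishes at three of them vanishes at the fourth.
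- If $c\pi\ge0$ for all binary $y$, then $c=0$, because $\pm e_i\in U$.

**Lemma 6.** *Let $\sigma\ge0$ be an anchored single-node cut from a row $\rho\ge0$ that is valid for the feasible set of (9). Then one of the following holds.*

*(a) In reduced form, $\sigma=\mu\rho+\beta\tau$ with $\mu\ge0$ and $\beta\ge0$.*

*(b) The row is anchored and, after positive scaling, the row and the cut have reduced forms $wx\le c\pi$ and $wx\le c'\pi$ that satisfy (6).*

*Proof.* Let $\alpha$ and $\alpha'$ be the coefficient vectors of $(x,r)$ in $\rho$ and $\sigma$. If $\alpha'=0$, then $\sigma=c'\pi$ is nonnegative for all binary $y$, so $\sigma=0$ and (a) holds. Assume that $\alpha'\ne0$.

With the binary variables fixed, each anchor $A$ minimizes $\sigma$ subject to the row and the bounds. By LP duality, there is a multiplier $\mu_A\ge0$ with

$$\mu_A\rho(A)=0,\qquad\alpha'\ge\mu_A\alpha .$$

Equality holds in the second relation for every variable that is strictly between its bounds at $A$. We call such a variable *free* at $A$.

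The variables $x$ are free at all four anchors, and each $r_{k\ell\ell'}$ is free at three. The variables $r^0$ are free at the two anchors with $y_5=1$, and the variables $r^1$ are free at the two with $y_5=0$. In particular, $\alpha'$ vanishes wherever $\alpha$ does.

*Case 1. $\alpha$ is nonzero on some variable $x_j$ or $r_{k\ell\ell'}$.*

Then at least three anchors share the same multiplier $\mu$, and every variable is free at one of them. Hence $\alpha'=\mu\alpha$, $\mu>0$, and the row is anchored. After scaling, $\sigma-\rho=(c'-c)\pi$ identically.

Fix $y$ such that $u=\pi(y)$ satisfies $c'u<cu$. For either value of $y_5$, the function $\rho$ cannot vanish within the bounds on $(x,r)$, since $\sigma$ would be negative there. As $\rho\ge0$ at some feasible point, it is positive throughout these bounds. So $\sigma\ge0$ throughout the bounds for $y_5=0$ and $y_5=1$, and hence also for $y_5=\frac12$.

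For $y_5=\frac12$, the values of $r$ given by (9) lie in $[0,3K]$ for every $x$ within its bounds. Thus $wx\le c'u$ for all such $x$, that is, $c'u\ge h(w)$. This proves (b).

*Case 2. $\alpha$ is supported on $r^0$ and $r^1$.*

Let $\tilde r^0=r^0-Ky_5\mathbf 1$ and $\tilde r^1=r^1-K(1-y_5)\mathbf 1$. Both reduce to $\tau$. Write

$$\rho=\alpha^0\tilde r^0+\alpha^1\tilde r^1+\gamma(y)+gy_5,\qquad\sigma=\beta^0\tilde r^0+\beta^1\tilde r^1+c'\pi,$$

with $\gamma$ affine. By the symmetry between $y_5$ and $1-y_5$, we may assume that $\|\alpha^1\|_1\ge\|\alpha^0\|_1$. Then $\alpha^1\ne0$, so the two anchors with $y_5=0$ share a multiplier $\mu$, and

$$\beta^1=\mu\alpha^1,\qquad\beta^0\ge\mu\alpha^0 .$$

Evaluating $\rho$ at a feasible point with $y_5=0$ gives

$$\gamma(y)\ge-K\|\alpha^1\|_1\qquad\text{for all binary }y. \tag{10}$$

When $y_5=0$, the bounds allow $\tilde r^0=0$ and any $\tilde r^1$ with entries in $[-K,K]$.

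Suppose first that $\mu=0$. By (10), for every $y$ the row can be satisfied with $y_5=0$ and $\tilde r^0=0$. Hence $c'\pi\ge0$ for all $y$, so $c'=0$. Then $\sigma$ reduces to $\beta^0\tau$ with $\beta^0\ge0$, and (a) holds.

Now suppose that $\mu>0$. Then $\rho$ vanishes at the anchors with $y_5=0$. So $\gamma=c\pi$ for some $c$, and $\rho$ has the value $g\ge0$ at the other two anchors. Since $U=-U$, (10) gives $|\gamma(y)|\le K\|\alpha^1\|_1$. Thus for every $y$ we can make $\rho=0$ with $y_5=0$ and $\tilde r^0=0$. At such a point $\sigma=(c'-\mu c)\pi$, so $c'=\mu c$.

If $g=0$, then $\sigma$ reduces to $\mu\rho+(\beta^0-\mu\alpha^0)\tau$, and (a) holds.

If $g>0$, the anchors with $y_5=1$ have multiplier 0. Hence $\beta^0=0$, $\alpha^1\ge0$ and $\sigma=\mu(\alpha^1\tilde r^1+\gamma(y))$. Suppose that $\gamma(y)<0$ for some $y$. Take $y_5=1$ and $\tilde r^0=0$. By (10), we can choose $\tilde r^1$ with entries in $[0,K]$ such that

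$$\alpha^1\tilde r^1=\max\{0,\,-\gamma(y)-g\}.$$

Then $\rho\ge0$ and $\sigma<0$, a contradiction. So $\gamma=0$, and $\sigma$ reduces to $\mu\alpha^1\tau$. Again (a) holds. □
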